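# A Short Proof of Geometric Convergence for Push-DIGing with Time-Varying Directed Graphs and Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that the Push-DIGing algorithm with agent-dependent step-sizes converges geometrically over uniformly strongly connected directed graphs. Each agent is viewed as taking an inexact gradient step on the global objective, after which communication only forms convex combinations. It is therefore enough to follow the worst objective value in the network and one measure of disagreement, and a single induction bounds both. No averaged iterate, small gain theorem or spectral argument is needed. The result contains the main theorem of Lü and Li (arXiv:1611.00990) with its explicit step-size range and rate, repairs a defective constant in that theorem, and removes its restriction on the ratio of the step-sizes.

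**Keywords:** Distributed optimization, gradient tracking, push-sum, time-varying directed graphs, uncoordinated step-sizes

## I. INTRODUCTION

In distributed optimization, agents that each know one term of a sum try to minimize the whole sum by exchanging messages with their neighbors. In practice the links may be one-way and may change over time, and the agents may be unable to agree on a step-size. A useful convergence guarantee should tolerate all three difficulties.

The distributed subgradient method [1] was carried over to time-varying directed graphs in [2] by means of the push-sum protocol [3]. These methods need diminishing step-sizes for exact convergence. Gradient tracking [4], [5] removes that need. Nedić, Olshevsky and Shi [6] combined tracking with push-sum in the Push-DIGing algorithm and proved a geometric rate for a common step-size by a small gain argument. Uncoordinated step-sizes were treated in the same way for static undirected graphs in [7], and for time-varying directed graphs by Lü and Li [8]. The proof in [8] uses five gain estimates, together with a mixing lemma, an inexact gradient lemma and a small gain theorem taken from [6], [7]. It requires the step-sizes to be nearly equal.

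Later analyses cover neighboring settings. FROST [9] needs no bound on the ratio of the step-sizes, but its graph is static. Malaspina et al. [10] allow time-varying graphs and nearly equal step-sizes, with doubly stochastic weights and a small gain argument. For a common step-size on time-varying directed graphs, Saadatniaki et al. [11] bound three errors by a linear system with delays and perturb its leading eigenvalue, while Nedić et al. [12] obtain explicit bounds when every individual graph is strongly connected. The most streamlined related proof we know is that of Alghunaim [13]. It builds a time-varying quadratic Lyapunov norm from an infinite series, and it assumes doubly stochastic weights and a common step-size. The usual plan in this literature is to follow an average of the iterates and estimate the deviations from it.

We dispense with the average. The contributions are as follows. (i) We prove geometric convergence from three elementary estimates and one induction, and we also prove the required mixing property of the graphs. (ii) Only the largest step-size is restricted. Each agent's step is compared with its own exact gradient step, so differences between step-sizes produce no error term. (iii) We recover the explicit step-size range and rate of [8, Theorem 4.1]. As printed in the arXiv text, that theorem involves a constant $C$ that is asserted to be positive but never is, so its step-size interval is empty. We prove the statement for every $C\in(0,1]$.

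Several ingredients are borrowed. The row stochastic form of the algorithm is from [6], [8]. Contraction of the diameter by stochastic matrices is classical [14]. Maxima over agents serve as Lyapunov functions in consensus theory [15] and in problems where the local objectives share a minimizer [16]. Two disagreement errors are merged by scaling in [13], and the closing induction is the usual one for recursions with delay [17]. The step we have not seen elsewhere is to apply the maximum over agents to the global objective in gradient tracking (Lemma 3.3).

Section II states the problem and the assumptions. Section III describes the algorithm and proves the lemmas. Section IV gives the main theorem and derives the statement of [8]. Section V works out an example, and Section VI concludes.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbf 1$ for the all-ones vector. For a list $v=(v_1,\dots,v_N)$ of vectors in $\mathbb R^n$, let
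$$|v|=\max_i\|v_i\|,\qquad \Delta(v)=\max_{i,j}\|v_i-v_j\|.$$
The diameter $\Delta$ is a seminorm, and $\Delta(v)\le 2|v|$. An $N\times N$ matrix $P$ acts on lists by $(Pv)_i=\sum_jP_{ij}v_j$. If $P$ is row stochastic, each $(Pv)_i$ lies in the convex hull of the $v_j$, so $\Delta(Pv)\le\Delta(v)$.

*B. Problem formulation*

The agents $V=\{1,\dots,N\}$, with $N\ge2$, wish to solve
$$\min_{x\in\mathbb R^n} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i, \tag{1}$$
where only agent $i$ knows $f_i$.

*C. Communication model*

At time $k\ge0$ the network is a directed graph $(V,E(k))$ without loops. An edge $(j,i)$ means that $j$ sends to $i$, and $d_j(k)$ is the out-degree of $j$. The assumptions are those of [8].

**Assumption 2.1:** There is an integer $B_0\ge1$ such that, for every $l\ge0$, the union of the graphs over the window $lB_0\le k<(l+1)B_0$ is strongly connected.

**Assumption 2.2:** $A_{ij}(k)=1/(d_j(k)+1)$ if $i=j$ or $(j,i)\in E(k)$, and $A_{ij}(k)=0$ otherwise.

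Thus $A(k)$ is column stochastic with positive diagonal, and its nonzero entries are at least $1/N$.

**Assumption 2.3:** Each $\nabla f_i$ is $L_i$-Lipschitz. We put $L=\max_iL_i$.

**Assumption 2.4:** Each $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, and $\mu=\frac1N\sum_i\mu_i>0$. We put $\kappa=L/\mu\ge1$.

Hence $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. It has a unique minimizer $x^*$, with value $f^*$. We use the textbook inequalities [18, §2.1]
$$f(u+w)\le f(u)+\langle\nabla f(u),w\rangle+\tfrac L2\|w\|^2, \tag{2}$$
$$\mu^2\|u-x^*\|^2\le2\mu\,(f(u)-f^*)\le\|\nabla f(u)\|^2\le2L\,(f(u)-f^*). \tag{3}$$

## III. OPTIMIZATION ALGORITHM

*A. The Push-DIGing algorithm*

Agent $i$ has a step-size $\alpha_i>0$. Let $\alpha_{\max}$ and $\alpha_{\min}$ be the largest and the smallest, let $D=\operatorname{diag}(\alpha_i)$, and write $g_i(k)=\nabla f_i(x_i(k))$. Start from arbitrary $p(0)=x(0)$, with $y(0)=g(0)$ and $s(0)=\mathbf 1$. With $S(k)=\operatorname{diag}(s(k))$, the algorithm of [8] is
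$$\begin{aligned}
p(k+1)&=A(k)\big(p(k)-Dy(k)\big), & s(k+1)&=A(k)s(k),\\
x(k+1)&=S(k+1)^{-1}p(k+1), & y(k+1)&=A(k)\big(y(k)+g(k+1)-g(k)\big).
\end{aligned}\tag{4}$$
The weights $s_i(k)$ are positive. Column stochasticity gives, for all $k$,
$$\sum_i s_i(k)=N,\qquad \sum_i y_i(k)=\sum_i g_i(k). \tag{5}$$

Put $h(k)=S(k)^{-1}y(k)$ and $z(k)=S(k)^{-1}(g(k+1)-g(k))$. The matrix $R(k)=S(k+1)^{-1}A(k)S(k)$ is row stochastic, since $A(k)s(k)=s(k+1)$. In these variables (4) reads
$$x(k+1)=R(k)\big(x(k)-Dh(k)\big),\qquad h(k+1)=R(k)\big(h(k)+z(k)\big). \tag{6}$$

*B. Contraction of the diameter*

Let $\sigma=\sup_{i,k}1/s_i(k)\ge1$. For an integer $B\ge1$ and a number $\delta\in[0,1)$, call $(B,\delta)$ a *mixing pair* if
$$\Delta\big(R(k+B-1)\cdots R(k)\,v\big)\le\delta\,\Delta(v)\qquad\text{for all } k \text{ and } v.$$

**Lemma 3.1:** Let $m=NB_0$. Then $\sigma\le N^{m-1}$, and $(m,\,1-N^{-m})$ is a mixing pair.

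**Proof:** Fix $j$ and $k$, and consider the set of $i$ with $[A(t)\cdots A(k)]_{ij}>0$. It contains $j$ and never shrinks as $t$ grows. By Assumption 2.1, it gains an element in each complete window until it equals $V$. Any $m$ consecutive times contain $N-1$ complete windows. So all entries of $P=A(k+m-1)\cdots A(k)$ are positive, and hence at least $N^{-m}$.

By (5), $s_i(k+m)\ge N^{1-m}$. For $k<m$, the diagonal entries give $s_i(k)\ge N^{-k}\ge N^{1-m}$. This bounds $\sigma$.

Since $s_i(k+m)\le N$, the $(i,j)$ entry of $R(k+m-1)\cdots R(k)=S(k+m)^{-1}PS(k)$ is at least $N^{-m}s_j(k)/N$. This product therefore equals
$$N^{-m}\,\mathbf 1s(k)^{T}/N+(1-N^{-m})\,Q$$
with $Q$ row stochastic. The first term gives every agent the same vector, and $Q$ does not increase $\Delta$. ∎

Fix any mixing pair $(B,\delta)$. Unrolling a recursion $v(t+1)=R(t)(v(t)+e(t))$ over $B$ steps gives
$$\Delta(v(k+B))\le\delta\,\Delta(v(k))+2\sum_{t=k}^{k+B-1}|e(t)|. \tag{7}$$

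*C. Supporting lemmas*

Set
$$\eta=\big(5\sigma L\sqrt\kappa\,\alpha_{\max}\big)^{1/2},\qquad c=\sigma L/\eta .$$
In this subsection we assume $\eta\le1$, so that $c\ge L$ and $\alpha_{\max}L\le1$. The worst optimality gap, the disagreement, and their maximum are
$$U(k)=\max_i\sqrt{\mu\,(f(x_i(k))-f^*)},\qquad W(k)=\Delta(h(k))+c\,\Delta(x(k)),\qquad \Phi(k)=\max\{U(k),W(k)\}.$$

The first lemma says that each agent knows the global gradient at its own point, up to the disagreement.

**Lemma 3.2:** $\|h_i(k)-\nabla f(x_i(k))\|\le W(k)$ for all $i$ and $k$.

**Proof:** We drop the argument $k$. By (5), $\sum_j\frac{s_j}{N}h_j=\frac1N\sum_j\nabla f_j(x_j)$. The left side is a convex combination of the $h_j$, so it is within $\Delta(h)$ of $h_i$. The right side is within $L\Delta(x)$ of $\nabla f(x_i)$. ∎

The second lemma is the key step. It uses nothing about the graphs beyond the fact that $R(k)$ is row stochastic.

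**Lemma 3.3:** $U(k+1)\le\sqrt{1-\alpha_{\min}\mu/2}\;\Phi(k)$.

**Proof:** We again drop the argument $k$. By (2) and $\alpha_jL\le1$,
$$f(x_j-\alpha_jh_j)\le f(x_j)-\alpha_j\langle\nabla f(x_j),h_j\rangle+\tfrac{\alpha_j}2\|h_j\|^2
=f(x_j)-\tfrac{\alpha_j}2\|\nabla f(x_j)\|^2+\tfrac{\alpha_j}2\|h_j-\nabla f(x_j)\|^2 .$$
With (3) and Lemma 3.2, this gives
$$\mu\big(f(x_j-\alpha_jh_j)-f^*\big)\le(1-\alpha_j\mu)\,U^2+\tfrac{\alpha_j\mu}2\,W^2\le\big(1-\tfrac{\alpha_{\min}\mu}2\big)\Phi^2 .$$
By (6), each $x_i(k+1)$ is a convex combination of the points $x_j-\alpha_jh_j$. Since $f$ is convex, it obeys the same bound. ∎

The third lemma says that the disagreement contracts up to a small perturbation.

**Lemma 3.4:** $W(k+B)\le\delta\,W(k)+4\eta\sum_{t=k}^{k+B-1}\Phi(t)$.

**Proof:** By (3) and Lemma 3.2, $|h(t)|\le\sqrt{2\kappa}\,U(t)+W(t)\le\frac52\sqrt\kappa\,\Phi(t)$. The choice of $\eta$ and $c$ then gives
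$$c\,|Dh(t)|\le\tfrac12\eta\,\Phi(t).$$
By (6), $x_i(t+1)-x_i(t)$ is a convex combination of the vectors $x_j(t)-x_i(t)-\alpha_jh_j(t)$. Since $\sigma L=\eta c$ and $\eta\le1$,
$$|z(t)|\le\sigma L\,|x(t+1)-x(t)|\le\eta\big(c\,\Delta(x(t))+c\,|Dh(t)|\big)\le\tfrac32\eta\,\Phi(t).$$
Apply (7) to the two recursions in (6), and add $c$ times the bound for $x$ to the bound for $h$. ∎

## IV. MAIN RESULTS

**Theorem 4.1:** Let Assumptions 2.1–2.4 hold, and let $(B,\delta)$ be any mixing pair. Suppose that the step-sizes are positive and
$$\alpha_{\max}<\frac{(1-\delta)^2}{80\,B^2\sigma L\sqrt\kappa}. \tag{8}$$
Then the iterates of (4) satisfy $\max_i\|x_i(k)-x^*\|=O(\lambda^k)$, where
$$\lambda=\max\left\{\Big(\delta+B\sqrt{80\,\sigma L\sqrt\kappa\,\alpha_{\max}}\Big)^{1/B},\ \sqrt{1-\frac{\alpha_{\min}\mu}{2}}\right\}<1. \tag{9}$$

**Proof:** Condition (8) says that $\delta+4B\eta<1$, and the first entry in (9) is $(\delta+4B\eta)^{1/B}$. So $\lambda<1$ and $\eta\le1$.

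Let $M=\max_{0\le t<B}\lambda^{-t}\Phi(t)$. We claim that $\Phi(k)\le M\lambda^k$ for all $k$. This holds for $k<B$. If $k\ge B$ and it holds at all earlier times, then Lemmas 3.3 and 3.4 give
$$U(k)\le\lambda\,\Phi(k-1)\le M\lambda^k,\qquad W(k)\le(\delta+4B\eta)\,M\lambda^{k-B}\le M\lambda^k .$$
This proves the claim. By (3), $\|x_i(k)-x^*\|\le\sqrt2\,U(k)/\mu\le(\sqrt2M/\mu)\,\lambda^k$. ∎

**Remark 4.1:** By Lemma 3.1, condition (8) holds for a suitable mixing pair whenever $\alpha_{\max}<1/(80B_0^2N^{3NB_0+1}L\sqrt\kappa)$. The proof is unchanged if the step-sizes vary with time inside $[\alpha_{\min},\alpha_{\max}]$. It uses the strong convexity of $f$, but not the convexity of the individual $f_i$.

We now recover the statement of [8, Theorem 4.1]. For a matrix sequence $X(k)$, write $\|X\|_{\max}=\sup_k\|X(k)\|$, so that $\|S^{-1}\|_{\max}=\sigma$. With $m=NB_0$ and $k_D=\alpha_{\max}/\alpha_{\min}$, the constants of [8] are
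$$\tau=N^{-(2+m)},\qquad Q_1=2N\frac{1+\tau^{-m}}{1-\tau^{m}},\qquad \delta=Q_1(1-\tau^m)^{(B-1)/m},$$
where $B\ge B_0$ is large enough that $\delta<1$, and
$$\begin{aligned}
F&=\sigma\|A\|_{\max}, & G&=2L(1+\sqrt N)(1+4\sqrt{N\kappa})\big(\delta+Q_1(B-1)\big),\\
K&=BQ_1F, & H&=-4\sqrt3\,\kappa\,(1-k_D^{-1})\|S\|_{\max}.
\end{aligned}$$
We abbreviate $T=BQ_1+2^{-B}-\delta$.

The remaining constant in [8] is $C=1-\|JR\|_{\max}$, where $J=\mathbf 1\mathbf 1^T/N$, and it is asserted there that $C>0$. But $JR(k)\mathbf 1=\mathbf 1$, so $\|JR\|_{\max}\ge1$ and $C\le0$. The step-size condition of [8], which is (10) below, is then never met. To obtain the intended content, we let $C$ be any number in $(0,1]$. The most demanding case is $C=1$, which gives the widest step-size range and the fastest rate.

**Corollary 4.2:** Let Assumptions 2.1–2.4 hold, take the constants above, and let $C\in(0,1]$. Suppose that
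$$0<\alpha_{\max}<\frac{1-\delta}{G}\left(\frac{(1-\delta)\,C}{FT}+H\right). \tag{10}$$
Then $\max_i\|x_i(k)-x^*\|=O(\lambda^k)$ for some $\lambda<1$ with
$$\lambda\le\max\left\{(\delta+\varepsilon)^{1/B},\ \sqrt{1-\frac{\alpha_{\max}\mu}{3}}\right\}, \tag{11}$$
where
$$\varepsilon=\frac{(GF\alpha_{\max}-HK)+\sqrt{(GF\alpha_{\max}-HK)^2+4(C+HF)GK\alpha_{\max}}}{2(C+HF)} .$$

**Proof:** The rate (9) has these properties. The comparison of constants is in the Appendix. ∎

**Remark 4.2:** The statement in [8] also imposes a second upper bound on $\alpha_{\max}$ and a separate bound on $k_D$, and it includes $\|JR\|_{\max}$ as a third entry of the maximum in (11). Omitting these only strengthens the result.

## V. AN EXAMPLE

Take two agents that transmit in turn, so that $B_0=2$ and no single graph is strongly connected. Suppose the sender has weight $a\in[1,2)$, as is the case at time $0$. After the step, its weight is $a/2\ge1/2$ and that of the next sender is $2-a/2\in[1,2)$. Hence $\sigma=2$.

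The matrix $R(k)$ leaves the sender's value fixed and multiplies the difference between the two values by $(2-a)/(2-a/2)\le2/3$. So $(1,2/3)$ is a mixing pair. Theorem 4.1 gives geometric convergence for any two positive step-sizes below $1/(1440L\sqrt\kappa)$, whatever their ratio.

For the same network, the constants of [8] satisfy $Q_1>2^{26}$ and $B>2^{25}$. Even with $C=1$, condition (10) then requires $\alpha_{\max}<2^{-100}/(L\sqrt\kappa)$.

## VI. CONCLUSIONS AND FUTURE WORK

The geometric convergence of Push-DIGing with uncoordinated step-sizes rests on two facts: averaging cannot increase the worst value of a convex function, and repeated averaging shrinks diameters. Together they give an explicit rate under a condition on the largest step-size alone. We have not optimized the constants. The rate (9) tends to $1$ as $\alpha_{\min}\to0$, and it would be of interest to find an equally short argument that lets some agents use step-size zero.

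## APPENDIX

**Proof of Corollary 4.2:** We check the hypotheses of Theorem 4.1 and then compare the two rates.

*Mixing pair.* By Lemma 3.1, any $B$ consecutive matrices $R(k)$ contract $\Delta$ by a factor of at most $(1-N^{-m})^{\lfloor B/m\rfloor}$. Since $\tau\le1/N$ and $Q_1\ge(1-\tau^m)^{-1}$,
$$(1-N^{-m})^{\lfloor B/m\rfloor}\le(1-\tau^m)^{(B-1)/m-1}\le\delta .$$
So $(B,\delta)$ is a mixing pair.

*Step-size.* We have $Q_1\ge8$, so $\delta<1$ forces $B\ge2$. Also $\|A\|_{\max}\ge1$, because $A(k)$ has the eigenvalue $1$. It follows that
$$G\ge64BL\sqrt\kappa,\qquad F\ge\sigma\ge1,\qquad T\ge2B,\qquad K\ge2B\sigma,$$
and therefore
$$\min\{GFT,\ GK\}\ge128\,B^2\sigma L\sqrt\kappa. \tag{12}$$
As $H\le0$ and $C\le1$, condition (10) gives $\alpha_{\max}<(1-\delta)^2/(GFT)$. By (12), this implies (8).

*Rate.* The right side of (10) is positive, so $|H|FT<C$. This has two consequences.

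First, $0<C+HF\le1$. Since $GF\alpha_{\max}-HK\ge0$, we obtain from (12)
$$\varepsilon\ge\sqrt{\frac{GK\alpha_{\max}}{C+HF}}\ge B\sqrt{80\,\sigma L\sqrt\kappa\,\alpha_{\max}} .$$

Second, $|H|<1$. Since $\kappa\ge1$ and $\|S\|_{\max}\ge1$, this gives $1-k_D^{-1}<1/(4\sqrt3)<1/3$, and hence $\alpha_{\min}/2\ge\alpha_{\max}/3$.

Each entry of the maximum in (9) is thus at most the corresponding entry in (11). ∎
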